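# Passive Taskwise Prediction Pays for Every Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong predictor that must cover every task separately pays for each task it has not yet seen. Known relations among tasks reduce this cost, and we determine how far. We study a known finite class $\mathcal F$ of response vectors, noiseless i.i.d. requests from a known law, and nonempty prediction sets. There is no initial history and there are no queries. Cost is cumulative excess set size, miscoverage is $\alpha<1/2$, and $\varepsilon=1-2\alpha$. For every class, the minimax cost is $\Omega(\varepsilon^2\log|\mathcal F|)$ under lifetime coverage and $\Omega(\varepsilon^3\log|\mathcal F|)$ under checkpoint coverage. Both orders are attained, by stable states of a spin glass when $\varepsilon$ is small. The least lifetime cost per bit tends to one as $\alpha\to0$. We also determine the largest gap between the two coverage requirements. At fixed $\alpha$, minimax checkpoint cost $L$ implies minimax lifetime cost $O(L\log(2+L))$, and an explicit family of classes requires this much.

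## 1 Introduction

Exact memory does not settle what to predict on a task that has never appeared. *Perfect Memory Is Not Enough for Reliable Lifelong Prediction* (Anonymous, 2026; henceforth PM) computes the resulting cost when every task needs its own coverage guarantee. For $K$ unrelated binary tasks, the cumulative excess set size over an entire deployment is $(1-2\alpha)K$. If the tasks form $G$ known groups with a common response, it falls to $(1-2\alpha)G$.

Groups are a very special kind of prior knowledge, in which each response is either known or completely unknown. In a general class, evidence can accumulate gradually, and a predictor can commit long before the response is determined. A class may also contain many nearly identical response vectors, which an accurate predictor would seem to have no need to distinguish. *How cheap can structure make reliable prediction?*

For a passive learner, we show that the limit is the entropy of the class. Every bit must be paid for, including bits that affect only extremely rare tasks.

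**Contributions.** The following results hold in the finite, noiseless, query-free model of Section 2.

1. **An Entropy Barrier**: We lower-bound cumulative cost by the entropy of the observed responses, for every class, request law and horizon. The constants depend only on $\alpha$ (Section 3.1).
2. **The Optimal Price per Bit**: The least cost per bit has order $\varepsilon^2$ under lifetime coverage and $\varepsilon^3$ under checkpoint coverage. Structure can therefore improve on known binary groups by a factor of order $\varepsilon$, and no more (Section 3.2).
3. **The Price of Lifetime Coverage**: At fixed $\alpha$, passing from checkpoint to lifetime coverage raises a minimax cost $L$ to at most order $L\log(2+L)$. This order is attained (Section 4).

Section 5 shows that the barrier fails for marginal coverage and in the presence of queries. Section 6 discusses earlier work. The appendices contain the proofs.

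## 2 Problem formulation: taskwise honest prediction with a known response class

**Tasks and responses.** Let $\mathcal J$ be a finite task set with a known positive request law $\pi$. The response vector $a$ belongs to a known class $\mathcal F\subseteq[M]^{\mathcal J}$ with $|\mathcal F|\ge2$. Requests $J_1,J_2,\dots$ are i.i.d. from $\pi$, and request $t$ reveals the *record* $(J_t,Y_t)$, where $Y_t=a_{J_t}$.

At checkpoint $t\ge0$, a rule assigns a nonempty set $C_t(j)\subseteq[M]$ to each task, using the first $t$ records and an independent random seed. This is the cold-start nonempty model of PM ($n=B=0$), with $a$ restricted to $\mathcal F$. Throughout,
$$0<\alpha<\tfrac12,\qquad \varepsilon=1-2\alpha .$$

**Definition 1** (Coverage requirements, following PM)**.** A rule is *checkpoint honest* if
$$\mathbb P_a\{a_j\notin C_t(j)\}\le\alpha\qquad\text{for all }a\in\mathcal F,\ j\in\mathcal J,\ t\ge0.$$
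It is *lifetime honest* if
$$\mathbb P_a\{a_j\notin C_t(j)\text{ for some }t\ge0\}\le\alpha\qquad\text{for all }a\in\mathcal F,\ j\in\mathcal J.$$

**Prediction cost.** The cost of the first $T$ checkpoints is
$$L_a(T)=\sum_{t<T}\sum_j\pi_j\,\mathbb E_a\big(|C_t(j)|-1\big),\qquad L_a=L_a(\infty).\tag{1}$$
For binary responses, this is the expected number of abstentions. Let $\Lambda^{\rm chk}(\mathcal F,\pi)$ and $\Lambda^{\rm life}(\mathcal F,\pi)$ be the infima of $\max_aL_a$ over checkpoint honest and lifetime honest rules. Caching gives $\Lambda^{\rm chk}\le\Lambda^{\rm life}\le(M-1)|\mathcal J|$.

**The known-group baseline.** For $G$ binary groups of masses $\rho_h$, we have $\log_2|\mathcal F|=G$. Theorems 3 and 6 and Proposition 8 of PM give
$$\Lambda^{\rm life}=\varepsilon G,\qquad \Lambda^{\rm chk}=\sum_h\rho_h\sum_{t\ge0}\big((1-\rho_h)^t-2\alpha\big)_+\ \ge\ \frac{\varepsilon^2G}{2}.\tag{2}$$
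The inequality uses $(1-\rho)^t\ge1-t\rho$. For equal masses and $G\to\infty$, the checkpoint cost per group tends to $\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)\le\varepsilon^2$.

## 3 Fundamental limits of structured prediction

### 3.1 Lower bounds: entropy replaces the number of tasks

For a distribution $\mu$ on $\mathcal F$, draw $a\sim\mu$ independently of the requests. Let
$$\mathcal E_T(\mu)=\operatorname{Ent}(Y_1,\dots,Y_T\mid J_1,\dots,J_T)$$
be the conditional Shannon entropy in bits. Define
$$\kappa(\alpha)=1+\frac{3z}{2(1-z)},\qquad z=2\sqrt{\alpha(1-\alpha)}=\sqrt{1-\varepsilon^2}.\tag{3}$$
Then $\kappa(\alpha)\le3/\varepsilon^2$, and $\kappa(\alpha)\to1$ as $\alpha\to0$.

**Theorem 2** (Entropy barrier)**.** *For every finite class $\mathcal F$, positive law $\pi$, distribution $\mu$ on $\mathcal F$ and integer $T\ge1$:*

*(i) every lifetime honest rule satisfies $\mathbb E_{a\sim\mu}L_a(T)\ge\mathcal E_T(\mu)/\kappa(\alpha)$;*

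*(ii) every checkpoint honest rule satisfies $\mathbb E_{a\sim\mu}L_a(T)\ge\varepsilon^3\,\mathcal E_T(\mu)/350$.*

Proved in Appendices B.1–B.3.

For binary groups and uniform $\mu$, the quantity $\mathcal E_T(\mu)$ is the expected number of distinct groups requested. Theorem 2 thus extends the occupancy lower bound of PM (Corollary 27) to arbitrary finite classes, with different constants.

**Proof mechanism.** We turn a set predictor into a compressor. Encoding its errors directly would fail, since an error rate of $\alpha$ costs a fixed number of bits per request forever. Taskwise honesty, however, holds at each fixed pair $(a,j)$. Copies of the rule run on disjoint parts of the stream therefore err independently at that pair. Their votes give a forecast whose total logarithmic loss is proportional to the time spent undecided.

**Corollary 3** (Almost every response vector pays)**.** *Put $c=\kappa(\alpha)$ for a lifetime honest rule and $c=350/\varepsilon^3$ for a checkpoint honest rule. Then*
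$$\sum_{a\in\mathcal F}2^{-cL_a}\le1.\tag{4}$$
*In particular, $\max_aL_a\ge c^{-1}\log_2|\mathcal F|$. For $0<\delta<1$, at most a fraction $\delta$ of the vectors have $L_a\le c^{-1}\log_2(\delta|\mathcal F|)$.*

Proved in Appendix B.4.

No separation between members of $\mathcal F$ is assumed, and no factor depends on $|\mathcal J|$, $M$ or the smallest request probability.

### 3.2 Attainment: stable states of a spin glass

Each lower bound is smaller than its counterpart in (2) by a factor of order $\varepsilon$. This factor can really be saved.

**Theorem 4** (Classes attaining the barrier)**.** *For every $0<\alpha<1/2$, there are arbitrarily large binary classes $\mathcal F$, with uniform $\pi$, such that*
$$\Lambda^{\rm life}\le5000\,\varepsilon^2\log_2|\mathcal F|,\qquad \Lambda^{\rm chk}\le5000\,\varepsilon^3\log_2|\mathcal F|.$$

Proved in Appendix C.

For small $\varepsilon$, the class consists of exponentially many states of a $K$-spin system in which every spin agrees with its local field by a fixed margin. After $t\le K$ requests, a weighted vote predicts *every* task with advantage of order $\sqrt{t/K}$, for $t$ proportional to $K$ and $K$ large. With $K$ unrelated tasks, the advantage is only of order $t/K$.

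**Corollary 5** (Least price per bit)**.** *Let $\beta^{\rm life}$ and $\beta^{\rm chk}$ be the infima of $\Lambda^{\rm life}/\log_2|\mathcal F|$ and $\Lambda^{\rm chk}/\log_2|\mathcal F|$ over all finite instances. Then*
$$\frac{\varepsilon^2}{3}\le\frac1{\kappa(\alpha)}\le\beta^{\rm life}\le\min\{\varepsilon,5000\varepsilon^2\},\qquad \frac{\varepsilon^3}{350}\le\beta^{\rm chk}\le5000\varepsilon^3 .$$
*In particular, $\beta^{\rm life}\to1$ as $\alpha\to0$.*

This combines (2), Corollary 3 and Theorem 4. As $\alpha\to0$, known binary groups are asymptotically the cheapest structure per bit under lifetime coverage.

Table 1: Least cumulative cost per bit. Hidden constants are absolute.

| Response classes | Lifetime coverage | Checkpoint coverage |
|---|---|---|
| Known binary groups (PM) | $\varepsilon$ | $\Theta(\varepsilon^2)$ |
| All finite classes | $\Theta(\varepsilon^2)$ | $\Theta(\varepsilon^3)$ |

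## 4 From checkpoint coverage to lifetime coverage

PM (Proposition 29) gives a checkpoint honest rule that is not lifetime honest. Yet by (2), the *optimal costs* for binary groups differ by a factor of at most $2/\varepsilon$. For general classes the factor is unbounded, and the entropy barrier controls its growth.

### 4.1 A conversion with logarithmic overhead

**Theorem 6** (Lifetime conversion)**.** *For each $0<\alpha<1/2$ there is a constant $C_\alpha$ such that, for every finite class and positive request law,*
$$\Lambda^{\rm life}\le C_\alpha\,\Lambda^{\rm chk}\ln(2+\Lambda^{\rm chk}).$$

Proved in Appendix D.1.

The usual conversion divides the error budget among all dyadic time scales, so its overhead depends on how late a decision is made. We give each task its own window of $O(\log|\mathcal F|)$ scales. Waiting for these windows to open is cheap on average over tasks. Corollary 3 then bounds the number of scales by $O_\alpha(\Lambda^{\rm chk})$.

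### 4.2 A class that requires the overhead

**Theorem 7** (Sharpness)**.** *There are explicit binary instances $(\mathcal F_D,\pi_D)$ such that, for each $0<\alpha<1/2$ and all sufficiently large $D$,*
$$\Lambda^{\rm chk}\le C'_\alpha D^2,\qquad \Lambda^{\rm life}\ge\frac{\varepsilon^2}{400}D^2\ln D .$$
*Along this family, $\Lambda^{\rm chk}\to\infty$ and $\Lambda^{\rm life}\ge c_\alpha\Lambda^{\rm chk}\ln(2+\Lambda^{\rm chk})$ for some $c_\alpha>0$.*

Proved in Appendix D.2.

The class hides a $D$-bit name, and evidence for its successive bits arrives at geometrically decreasing rates. Each bit gives a new opportunity to discard the true name. A checkpoint rule can repair such an error, whereas a lifetime rule must budget for all of them.

## 5 Discussion: what the barrier requires

**Taskwise coverage and $\alpha<1/2$.** Take $K\ge1/\alpha$ equally likely tasks, exactly one of which has response $1$. Always predicting $0$ has marginal coverage at zero cost, although the class has $\log_2K$ bits. If $\alpha\ge1/2$, a fixed uniformly random label is lifetime honest at zero cost for any binary class.

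**Initial history.** A rule with $n$ initial records becomes a cold-start rule by returning $[M]$ at the first $n$ checkpoints. Corollary 3 therefore holds for it with $L_a+(M-1)n$ in place of $L_a$.

**Proactive queries.** Queries cannot be absorbed in the same way.

**Proposition 8** (Queries evade the barrier)**.** *For every $d\ge1$ there is a binary instance with $|\mathcal F|=2^d$ on which a lifetime honest rule, using at most $\lceil\log_2(1/\alpha)\rceil$ queries before deployment, has $\max_aL_a\le1$.*

Proved in Appendix D.3.

Without queries, the same instance costs at least $d/\kappa(\alpha)$. A constant query budget can thus save an unbounded amount.

## 6 Related work

**Taskwise coverage and learning with abstention.** The closest work is PM, which supplies the model and the group formulas. At zero error, our problem is reliable or KWIK learning (Rivest and Sloan, 1988; Li et al., 2011). There the binary entropy bound is an elementary counting argument, because the answers on abstention rounds identify the target. Tradeoffs between mistakes and abstentions are known for adversarial streams (Sayedi et al., 2010; Zhang and Chaudhuri, 2016) and adversarial injections (Blanchard et al., 2026). These bound the total number of mistakes, whereas our rules may err forever on a constant fraction of requests.

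**Information, codes and spin glasses.** Relating cumulative prediction loss to entropy by the chain rule is standard (Haussler et al., 1994), and also underlies the area theorem of coding theory (Ashikhmin et al., 2004). Abbe and Sandon (2023) amplify weak decoders by voting over several views of a codeword. Roozbehani and Polyanskiy (2019) show that majority codes can outperform linear systematic codes in partial recovery, measured by average bit error. Our count of stable states is the first-moment calculation of Tanaka and Edwards (1980) and Bray and Moore (1980), with a margin and a regularity condition added.

**Time-uniform inference.** The iterated-logarithm cost of sequential testing goes back to Farrell (1964). Appendix D.2 adapts the change-of-measure argument over separate time scales used for such bounds. Spending error over geometric epochs is also standard (Howard et al., 2021). Scharfstein and Kuchibhotla (2026) study time-uniform conformal prediction, and Shihab and Habib (2026) obtain a $\log\log T$ cost for anytime certification. Theorems 6 and 7 concern noiseless responses and an infinite horizon, and express the overhead through the optimal cost alone.

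## 7 Conclusion

For finite classes, noiseless passive streams and $\alpha<1/2$, taskwise prediction costs at least a fixed amount per bit of the class. We determined the order of that amount under both coverage requirements, and the order of the largest gap between them. Our absolute constants are not optimized, and the exact price per bit at fixed $\alpha$ remains open.

## A Notation and elementary facts

Let $A_j=\{a_j:a\in\mathcal F\}$ be the *feasible labels* of task $j$. Fix a checkpoint honest rule and $1\le T\le\infty$. For $y\in A_j\setminus\{a_j\}$, put
$$\ell_{j,y}(a)=\sum_{t<T}\mathbb P_a\big\{\{a_j,y\}\subseteq C_t(j)\big\}.$$
Then
$$\sum_j\pi_j\sum_{y\in A_j\setminus\{a_j\}}\ell_{j,y}(a)\le L_a(T),\qquad \ell_{j,y}(a)\ge\varepsilon .\tag{5}$$
The first bound holds because at most $|C_t(j)|-1$ labels are counted at checkpoint $t$. For the second, the law of $C_0(j)$ does not depend on $a$, so this set contains each feasible label with probability at least $1-\alpha$.

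A *sampled set of length $s\le T$* is obtained from a block of $s$ records as follows. Run a freshly seeded copy of the rule on the block, and take its set $C$ for task $j$ at an independent uniform checkpoint in $\{0,\dots,s-1\}$. It satisfies
$$\mathbb P_a\{a_j\notin C\}\le\alpha,\qquad \mathbb P_a\big\{\{a_j,y\}\subseteq C\big\}\le\ell_{j,y}(a)/s .\tag{6}$$
Sampled sets from disjoint blocks are independent under $\mathbb P_a$.

We also use
$$\log_2(1+x)\le\tfrac32\sqrt x\qquad(x\ge0),\tag{7}$$
which follows from $\ln(1+x)\le\sqrt x$. Finally, Hoeffding's inequality bounds by $e^{-2k\gamma^2}$ the probability that an average of $k$ independent indicators deviates from its mean by at least $\gamma$ in a given direction.

## B Proofs of the entropy barrier

### B.1 From pairwise forecasts to entropy

A *pairwise forecast* assigns to every $t$, $j$ and two-element set $e\subseteq A_j$ a probability vector $p_t^{j,e}$ on $e$. It may use the first $t$ records and auxiliary randomness independent of $a$ and the requests.

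**Lemma 9.** *Suppose $T<\infty$ and, for all $a$, $j$ and $y\in A_j\setminus\{a_j\}$,*
$$\sum_{t<T}\mathbb E_a\log_2\frac1{p_t^{j,\{a_j,y\}}(a_j)}\le c\,\ell_{j,y}(a).\tag{8}$$
*Then $\mathcal E_T(\mu)\le c\,\mathbb E_{a\sim\mu}L_a(T)$ for every $\mu$.*

*Proof.* For $y\in A_j$, define
$$q_t(y\mid j)=\prod_{y'\in A_j\setminus\{y\}}p_t^{j,\{y,y'\}}(y).$$
This is the probability that $y$ wins all its matches in a tournament with independent match outcomes. At most one label can do so, and hence $\sum_yq_t(y\mid j)\le1$.

Given the requests and auxiliary randomness, $\prod_{t<T}q_t(y_{t+1}\mid J_{t+1})$ is therefore a subprobability on response sequences. Gibbs' inequality gives
$$\mathcal E_T(\mu)\le\sum_{t<T}\mathbb E\log_2\frac1{q_t(Y_{t+1}\mid J_{t+1})}=\mathbb E_{a\sim\mu}\sum_j\pi_j\sum_{t<T}\mathbb E_a\log_2\frac1{q_t(a_j\mid j)}.$$
The equality uses the independence of $J_{t+1}$ from $a$ and the past. Expand the product defining $q_t$, then apply (8) and (5). □

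In the next two subsections, fix $j$ and a pair $e\subseteq A_j$. A set $C$ *abstains* if $e\subseteq C$. Otherwise it *votes* for the member of $e\cap C$, or for the smaller member of $e$ if this intersection is empty. When $a_j\in e$, a wrong vote implies $a_j\notin C$.

### B.2 Lifetime coverage: restarting at each vote

*Proof of Theorem 2(i).* Divide the stream into epochs. In each epoch, start a freshly seeded copy of the rule and feed it unread records until its set for $j$ first votes. Let $\sigma_m\in\{0,1,\dots,\infty\}$ be the number of records read in epoch $m$. The event $\sigma_m=0$ depends only on that epoch's seed and has probability at most $2\alpha<1$. Thus only finitely many epochs finish by any given time, almost surely.

Put $\theta=\alpha/(1-\alpha)$. At time $t$, let $d(y)$ be the number of completed epochs voting for $y$ minus the number voting against it. Forecast
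$$p_t^{j,e}(y)=\frac1{1+\theta^{d(y)}} .$$

Fix $a$ with $e=\{a_j,y\}$. Let $Z_m=-1$ if epoch $m$ finishes with a wrong vote, and $Z_m=1$ otherwise. Epochs end at stopping times of an i.i.d. stream, so the pairs $(\sigma_m,Z_m)$ are i.i.d. (After an infinite epoch, extend the sequence by independent copies.) Lifetime honesty gives $\mathbb P_a\{Z_m=-1\}\le\alpha$, and therefore
$$\mathbb E_a\theta^{Z_m/2}\le(1-\alpha)\theta^{1/2}+\alpha\theta^{-1/2}=z .$$

Exactly $m$ epochs are complete at no more than $\min\{\sigma_{m+1},T\}$ checkpoints $t<T$. At each of these, the loss is $\log_2(1+\theta^{Z_1+\dots+Z_m})$, which is independent of $\sigma_{m+1}$. It equals $1$ for $m=0$, and by (7) has mean at most $\frac32z^m$ for $m\ge1$. Moreover,
$$\mathbb E_a\min\{\sigma_1,T\}=\sum_{t<T}\mathbb P_a\{\sigma_1>t\}\le\ell_{j,y}(a).$$
Summing over $m$ proves (8) with $c=\kappa(\alpha)$. Apply Lemma 9. □

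### B.3 Checkpoint coverage: committees at every scale

Under checkpoint coverage, the first vote need not be reliable, so we cannot stop on it. We use blocks of deterministic length instead.

*Proof of Theorem 2(ii).* Put $b=\lceil8/\varepsilon^2\rceil\le9/\varepsilon^2$. At time $t$, form one committee for each integer $1\le r\le t/b$. Committee $r$ consists of $rb$ sampled sets from disjoint blocks of length $\lfloor t/(rb)\rfloor$ among the first $t$ records. It *backs* a label if more than half its members vote for that label. Different committees may share records.

Let $R_y$ be the largest index of a committee backing $y$, or $0$ if there is none. Forecast $p_t^{j,e}(y)\propto\exp(R_y)$.

Fix $a$ with $e=\{a_j,y\}$, and write $\ell=\ell_{j,y}(a)$. Each member votes wrongly with probability at most $\frac12-\frac\varepsilon2$. Committee $r$ therefore backs $y$ with probability at most $\exp(-rb\varepsilon^2/2)\le\exp(-4r)$. Consequently,
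$$\mathbb E_a\exp(R_y)\le1+\sum_{r\ge1}\exp(-3r)\le2 .$$

Put $s=\lceil4\ell/\varepsilon\rceil$, so that $s\le5\ell/\varepsilon$ by (5), and put $r_t=\lfloor t/(bs)\rfloor$. If $r_t\ge1$, the blocks of committee $r_t$ have length at least $s$. By (6), each member then votes correctly with probability at least $1-\alpha-\frac\varepsilon4=\frac12+\frac\varepsilon4$. This committee fails to back $a_j$ with probability at most $\exp(-r_tb\varepsilon^2/8)\le\exp(-r_t)$. Hence
$$\mathbb E_a\exp(-R_{a_j})\le2\exp(-r_t),$$
which also holds when $r_t=0$.

By (7) and Cauchy–Schwarz, the expected loss at time $t$ is
$$\mathbb E_a\log_2\big(1+\exp(R_y-R_{a_j})\big)\le\tfrac32\sqrt{2\cdot2\exp(-r_t)}=3\exp(-r_t/2).$$
Each value of $r_t$ occurs at most $bs$ times. The total loss is therefore at most
$$\frac{3bs}{1-\exp(-1/2)}\le\frac{350\,\ell}{\varepsilon^3}.$$
Apply Lemma 9. □

### B.4 The bound for individual response vectors

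*Proof of Corollary 3.* Every task is eventually requested, so $\mathcal E_T(\mu)\to\operatorname{Ent}(\mu)$. Theorem 2 gives $\operatorname{Ent}(\mu)\le c\,\mathbb E_\mu L_a$ for every $\mu$.

Let $Z$ be the sum in (4). If $Z>0$, take $\mu(a)=2^{-cL_a}/Z$. Then $\operatorname{Ent}(\mu)=c\,\mathbb E_\mu L_a+\log_2Z$, so $Z\le1$. Some term of the sum is therefore at most $1/|\mathcal F|$, and at most $\delta|\mathcal F|$ terms are at least $1/(\delta|\mathcal F|)$. These are the remaining two claims. □

## C Proof of attainment

Let $G$ be a symmetric $K\times K$ matrix with zero diagonal. Call it *regular* if
$$\max_{i,j}|G_{ij}|\le4\sqrt{\ln K},\qquad \frac12\le\frac1K\sum_iG_{ji}^2\le2\quad\text{for every }j.$$
With $I_K=\big[\sqrt{K-2}/10,\ 2\sqrt K\ln K\big]$, define
$$\mathcal F(G)=\Big\{a\in\{\pm1\}^K:\ a_j\sum_iG_{ji}a_i\in I_K\text{ for every }j\Big\}.$$

**Lemma 10.** *For all sufficiently large $K$, some regular $G$ has $|\mathcal F(G)|\ge2^{K/5}$.*

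*Proof.* Give $G$ independent standard Gaussian entries above the diagonal. Let $R_j$ be its row sums, and let $E$ be the event that all $R_j\in I_K$. Both the law of $G$ and regularity are invariant under $G_{ij}\mapsto a_ia_jG_{ij}$. Thus
$$\mathbb E\big[|\mathcal F(G)|\,\mathbf 1\{G\text{ regular}\}\big]=2^K\,\mathbb P\{E,\ G\text{ regular}\}.\tag{9}$$

*The probability of $E$.* The row sums have variance $K-1$ and pairwise covariance $1$. They are distributed as $(\sqrt{K-2}\,Z_j+Z_0)_{j\le K}$, for independent standard Gaussians $Z_0,\dots,Z_K$. All these values lie in $I_K$ if
$$\tfrac12\le Z_0/\sqrt{K-2}\le1\qquad\text{and}\qquad-\tfrac25\le Z_j\le\ln K\quad(1\le j\le K).$$
Writing $\Phi$ for the standard normal distribution function, we obtain
$$\mathbb P(E)\ge\big(e^{-1/8}\Phi(2/5)-o(1)\big)^K .$$

*Regularity given $E$.* For $i\ne j$, put
$$P_{ij}=\frac{R_i+R_j}{K-2}-\frac{\sum_lR_l}{(K-1)(K-2)},$$
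and put $P_{jj}=0$. This matrix has the same row sums as $G$, and its off-diagonal entries have the form $v_i+v_j$. It is therefore the orthogonal projection of $G$ onto the span of the row-sum functionals. Hence $W=G-P$ is independent of $(R_j)_j$, and so of $E$.

For large $K$, the bound $\max_j|R_j|\le2\sqrt K\ln K$ implies $\max|P_{ij}|\le1/20$. That bound holds on $E$, and also holds unconditionally with probability $1-o(1)$.

By Gaussian and chi-square tail bounds, with probability $1-o(1)$ all entries of $G$ are at most $3\sqrt{\ln K}$ in magnitude and all rows have root mean square in $[0.9,1.1]$. So with probability $1-o(1)$, the matrix $W$ satisfies these bounds with an extra slack of $1/20$. On this event and $E$, the matrix $G=W+P$ satisfies them with slack $1/10$, and is regular. Independence gives
$$\mathbb P\{E,\ G\text{ regular}\}\ge(1-o(1))\,\mathbb P(E).$$

Since $2e^{-1/8}\Phi(2/5)>1.156>2^{1/5}$, the expectation in (9) exceeds $2^{K/5}$ for large $K$. □

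*Proof of Theorem 4.* If $\varepsilon>1/2$, unrelated binary tasks suffice by (2), because $\Lambda^{\rm chk}\le\Lambda^{\rm life}$ and $\varepsilon\le4\varepsilon^3$.

Suppose $\varepsilon\le1/2$. Take $G$ from Lemma 10, let $\mathcal F=\mathcal F(G)$, and put $m=\lceil800\varepsilon^2K\rceil$. After $m$ uniform requests, estimate
$$\widehat a_j=\operatorname{sign}\sum_{t=1}^mG_{jJ_t}Y_t,$$
breaking ties arbitrarily.

Fix $a\in\mathcal F$ and $j$. The variables $a_jG_{jJ_t}Y_t$ are i.i.d. and bounded in magnitude by $4\sqrt{\ln K}$. Their mean lies in $I_K/K$, so their variance lies in $[1/3,2]$ for large $K$. The mean of their sum is thus at least $2\varepsilon\sqrt{1-2/K}$ times its standard deviation. The Berry–Esseen theorem gives, uniformly in $a$ and $j$,
$$\mathbb P_a\{\widehat a_j\ne a_j\}\le\Phi\big(-2\varepsilon\sqrt{1-2/K}\big)+O\big(\sqrt{\ln K/m}\big).$$
Concavity gives $\Phi(x)-\frac12\ge0.34x$ on $[0,1]$. Hence $\Phi(-2\varepsilon)\le\frac12-0.68\varepsilon<\alpha$, and the error is at most $\alpha$ for large $K$.

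For lifetime coverage, return both labels before time $m$ and $\{\widehat a_j\}$ from then on. The cost is $m$.

For checkpoint coverage, change the rule before time $m$: return both labels with probability $\varepsilon$, and a uniform label otherwise. Its miscoverage at those times is $(1-\varepsilon)/2=\alpha$, and its cost is $\varepsilon m$.

Finally, $m\le1000\varepsilon^2K\le5000\varepsilon^2\log_2|\mathcal F|$ for large $K$. □

## D Proofs of the lifetime results

### D.1 A separate window of scales for each task

*Proof of Theorem 6.* Take a checkpoint honest rule with $L=\max_aL_a<\infty$, and use Appendix A with $T=\infty$. Put
$$N=|\mathcal F|,\qquad u_j=\max_a\sum_{y\in A_j\setminus\{a_j\}}\ell_{j,y}(a).$$
Bounding the maximum by a sum and using (5) gives
$$\sum_j\pi_ju_j\le NL.\tag{10}$$

*The rule.* If $|A_j|=1$, always return $A_j$. For any other task, define
$$I=\lceil2\log_2N\rceil,\qquad k=\Big\lceil\frac8{\varepsilon^2}\ln\frac{I+2}\alpha\Big\rceil,\qquad s_i=2^i\Big\lceil\frac{4u_j}{\varepsilon N^2}\Big\rceil\quad(0\le i\le I).$$
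Note that $s_I\ge4u_j/\varepsilon$.

Maintain a list, initially $A_j$, through stages $0,\dots,I$. Stage $i$ reads $k$ new blocks of length $s_i$ and forms a sampled set from each. It then deletes every label absent from more than half of these sets. Output the current list, with one exception: if it is empty, or still has several labels after stage $I$, output a fixed singleton.

*Coverage.* By (6) and Hoeffding's inequality, a stage deletes $a_j$ with probability at most $e^{-k\varepsilon^2/2}$. At stage $I$, each sampled set meets $A_j$ in exactly $\{a_j\}$ with probability at least
$$1-\alpha-u_j/s_I\ge\tfrac12+\tfrac\varepsilon4.$$
That stage therefore deletes all wrong labels, except with probability $e^{-k\varepsilon^2/8}$. The probability of any coverage failure is at most $(I+2)e^{-k\varepsilon^2/8}\le\alpha$.

*Cost.* For a wrong label $y\in A_j$, let $\tau_y$ be the time at which $y$ is deleted or stage $I$ ends, whichever is first. The cumulative excess size for task $j$ is at most $\sum_y\tau_y$.

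Let $i$ be the first index with $s_i\ge4\ell_{j,y}(a)/\varepsilon$. From stage $i$ onward, a sampled set contains $y$ with probability at most $\frac12-\frac\varepsilon4$, by (6). Each such stage independently fails to delete $y$ with probability at most $e^{-k\varepsilon^2/8}\le1/4$. Hence
$$\mathbb E_a\tau_y\le2ks_i+\sum_{l\ge1}4^{-l}2^lks_i=3ks_i .$$
By minimality of $i$ and the bound $\ell_{j,y}(a)\ge\varepsilon$,
$$s_i\le\max\Big\{s_0,\frac{8\ell_{j,y}(a)}\varepsilon\Big\}\le\frac{4u_j}{\varepsilon N^2}+\frac{8\ell_{j,y}(a)}\varepsilon .$$
There are at most $N$ feasible labels. Summing over them and averaging over $j$, (5) and (10) bound the new rule's cost by $36kL/\varepsilon$.

Corollary 3 gives $I\le1+700L/\varepsilon^3$, so $k=O_\alpha(\ln(2+L))$. Let $L$ decrease to $\Lambda^{\rm chk}$. □

### D.2 The separating class

*Proof of Theorem 7.* Put $s=8D$. There are $s$ *evidence tasks* at each level $i=1,\dots,D$, and one *target task* for each $x\in\{\pm1\}^D$. A response vector belongs to $\mathcal F_D$ if there is a *name* $c\in\{\pm1\}^D$ such that:

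- exactly $3s/4$ evidence tasks at each level $i$ have response $c_i$, and the others have response $-c_i$;
- target $c$ has response $+1$, and every other target has response $-1$.

Level $i$ has total request probability $\delta_i=2^{-i}/s$, divided equally among its tasks. The targets share the remaining probability equally. Their total mass is at least $1/2$, and each has mass at most $2^{-D}$.

**Checkpoint upper bound.** On an evidence task, return both labels until it is observed, and its response afterwards. These tasks cost $sD$ in total.

At time $t$, estimate $c_i$ by the majority $\widehat c_i$ of the level-$i$ records, counting repetitions. Let $X$ be $c_i$ times the response of a request at level $i$, and $0$ for any other request. Markov's inequality gives
$$\mathbb P_a\{\widehat c_i\ne c_i\}\le\big(\mathbb E_a3^{-X/2}\big)^t=\big(1-(1-\sqrt3/2)\delta_i\big)^t\le e^{-t\delta_i/8},$$
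even if ties count as errors. Choose an integer $A=A(\alpha)$ with $\sum_{l\ge0}e^{-2^lA/8}\le\alpha$, and let $i(t)$ be the number of levels with $t\delta_i\ge A$. With probability at least $1-\alpha$, the first $i(t)$ estimates are all correct.

On target $x$, return $\{-1\}$ if $x$ disagrees with one of these estimates. Otherwise return $\{+1\}$ if $i(t)=D$, and both labels if $i(t)<D$. This rule is checkpoint honest.

When $i(t)=i<D$, the undecided targets have mass at most $2^{-i}$, and $t<As2^{i+1}$. The targets therefore cost at most $2AsD$, so
$$\Lambda^{\rm chk}\le8(2A+1)D^2.$$

**Lifetime lower bound.** Take any lifetime honest rule, and draw $a$ uniformly from $\mathcal F_D$. The name is uniform, and the levels are independent given the name.

Fix a target $x$. Let $\sigma=\sigma_x$ be the first checkpoint at which its set is a singleton, and let $\xi$ be the label in that set. Let $Q$ be the law conditional on $c=x$. Let $P_i=P_{i,x}$ be the law conditional on $c$ first differing from $x$ at coordinate $i$, an event of probability $2^{-i}$. Then
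$$\max_aL_a\ge\sum_x\pi_x\sum_{i=1}^D2^{-i}\,\mathbb E_{P_{i,x}}\sigma_x .\tag{11}$$

Put
$$\lambda=\frac{\varepsilon\ln D}{100},\qquad u=\Big\lceil\frac{16\lambda}\varepsilon\Big\rceil,\qquad W_i=\Big(\frac{\varepsilon}{16\delta_i},\ \frac\lambda{\delta_i}\Big].$$
Call a level $i\le D/2$ *fast* if $\mathbb E_{P_i}\sigma\le\varepsilon\lambda/(4\delta_i)$. We show that few levels are fast. Throughout, $D$ is sufficiently large in terms of $\alpha$.

*Step 1: a fast level often decides within its window.* Couple $P_i$ and $Q$ using the same requests, seed and responses at levels below $i$. Write $c$ for the name under $P_i$. The records agree until a request falls at a level $\ge i$ or in $\{x,c\}$. Each request does so with probability at most $2\delta_i+2^{1-D}\le4\delta_i$. Lifetime honesty under $Q$ therefore gives
$$P_i\{\sigma\le\varepsilon/(16\delta_i),\ \xi=-1\}\le\alpha+\varepsilon/4 .$$
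Lifetime honesty under $P_i$ gives $P_i\{\sigma<\infty,\ \xi=+1\}\le\alpha$. If $i$ is fast, Markov's inequality gives $P_i\{\sigma>\lambda/\delta_i\}\le\varepsilon/4$. Together, these show
$$P_i\{\sigma\in W_i\}\ge\varepsilon/2 .$$

*Step 2: change of measure.* Consider the first $\lfloor\lambda/\delta_i\rfloor$ records. Let $\Omega_i$ be the event that at most $u$ of them are at levels $\ge i$, none is a request for $x$, and none is a target with response $+1$. Markov's inequality and a union bound give
$$P_i(\Omega_i^c)\le\frac{2\lambda}u+\frac{2^{1-D}\lambda}{\delta_i}\le\frac\varepsilon4 .$$

Take a record sequence in $\Omega_i$ of positive $P_i$-probability. Its requests and its responses below level $i$ have the same probability under $Q$ and $P_i$. Given the requests, its target responses have probability one under $Q$. Under $Q$, each newly seen task at a level $\ge i$ takes either value with conditional probability at least $(s/4-u)/s\ge1/8$.

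The sequence's $Q$-probability is therefore at least $8^{-u}$ times its $P_i$-probability. The seed is independent of the records, and $8^{-u}\ge1/(8\sqrt D)$. So every fast level satisfies
$$Q\{\sigma\in W_i\}\ge8^{-u}\cdot\frac\varepsilon4\ge\frac{\varepsilon}{32\sqrt D}.$$

*Step 3: counting levels.* The endpoints of $W_i$ double with $i$, so each time belongs to at most $1+\log_2(16\lambda/\varepsilon)=O(\ln\ln D)$ windows. Thus $\sum_iQ\{\sigma\in W_i\}=O(\ln\ln D)$, and only $O_\alpha(\sqrt D\ln\ln D)$ levels are fast.

At least $D/4$ levels $i\le D/2$ are therefore not fast. Each contributes at least $\varepsilon\lambda s/4$ to the inner sum in (11). This holds for every $x$, so
$$\max_aL_a\ge\frac12\cdot\frac D4\cdot\frac{\varepsilon\lambda s}4=\frac{\varepsilon^2}{400}D^2\ln D .$$

Finally, $|\mathcal F_D|\ge2^D$, so Corollary 3 gives $\Lambda^{\rm chk}\to\infty$. The last assertion follows from the two bounds, since $L\ln(2+L)$ is increasing. □

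### D.3 The effect of queries

*Proof of Proposition 8.* We use the standard randomized test of equality by parities. Index response vectors by $c\in\mathbb F_2^d$. For each $x\in\mathbb F_2^d$, include a *point task* with response $\mathbf 1\{x=c\}$ and a *parity task* with response $\langle x,c\rangle$. The parity tasks share mass $2^{-d-1}$ equally, and the point tasks share the rest equally.

Query $B=\lceil\log_2(1/\alpha)\rceil$ independent uniform parity tasks. On point task $x$, predict $1$ forever if $x$ has all the observed parities, and $0$ forever otherwise. This is always correct for $x=c$, and is wrong with probability $2^{-B}\le\alpha$ for $x\ne c$.

On parity tasks, return both labels until point task $c$ is requested. That record identifies $c$, and we return the correct parity afterwards. The expected wait is at most $2^{d+1}$, so the total cost is at most $1$. □
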